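\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\title{The knowledge that solves King Solomon's dilemma\\ in iteratively undominated strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
A planner wishes to award $k$ identical objects, free of charge, to the $k$ agents who value them most.
Valuations are positive and not tied at the $k$th place.
Each agent knows her own valuation, and what she knows about the others is arbitrary.
I ask when the goal can be reached by finitely many rounds of elimination of all weakly dominated strategies,
with no profitable unilateral deviation from a surviving profile.
It can be reached if and only if, for some finite~$d$, each agent's entitlement is determined by the
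\emph{other} agents' valuations and their knowledge up to order~$d$.
The customary assumption that each agent knows her \emph{own} entitlement is not necessary.
It is necessary and sufficient for the existence of a solution that withstands every coalition
able to redistribute money and objects.
One deterministic, subsidy-free mechanism for each~$d$ covers all solvable cases.
For a suitable~$d$, it takes at most three rounds more than any solution tailored to the information structure.
These results follow from a characterization for arbitrary rules that assign private goods free of charge.

\emph{Journal of Economic Literature} Classifications: C72, D71, D82, D83.
\end{abstract}

\pagebreak

\section{Introduction}

A planner holds $k$ identical objects and faces $n>k$ agents.
Call the $k$ agents who value an object most \emph{entitled}.
King Solomon's problem is to give each entitled agent an object without any money changing hands.
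If the agents know nothing about one another, this cannot be done, since an agent who is not entitled can act as if she were.
The solutions proposed for incomplete information avoid the difficulty by a common assumption:
each agent knows whether she herself is entitled.
I drop this assumption and determine all the information structures that admit a solution.

I use the solution concept of \citet{mihara11}.
Agents have no probabilistic beliefs.
In each of finitely many rounds, every type of every agent discards all the strategies that are weakly dominated,
given the types of the others that she considers possible.
A mechanism \emph{solves} the problem if every surviving profile yields the desired outcome
and no agent gains by deviating from such a profile.
(For finite mechanisms, the second requirement follows from the first.)
Valuations are positive and not tied at the $k$th place, and each agent knows her own.
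Type spaces may be infinite, and no bound on the valuations or on the gaps between them is assumed.
There are three main conclusions.

First, the problem is solvable if and only if, for each agent, \emph{the other agents jointly know whether she is entitled}
(Proposition~\ref{solomon}).
Here a group jointly knows a fact if the fact is determined by its members' valuations, their knowledge of valuations,
their knowledge of such knowledge, and so on, up to some fixed finite depth~$d$.
The condition can hold even though no agent ever knows whether she is entitled.

Second, for $1\le c<n$, there is a solution that no coalition of at most $c$ agents can upset
by deviating and redistributing money and objects
if and only if every group of $n-c$ agents jointly knows which of its members are entitled (Proposition~\ref{bribes}).
The case $c=n-1$ identifies the role of the customary assumption:
\emph{knowledge of one's own entitlement is exactly what is needed to defeat all coalitions}.

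Third, the planner need not know the information structure. A sufficient depth $d$ is all she needs.
For each $d$, I construct a single mechanism~$\M_d$.
It is deterministic, never pays a subsidy, and uses arbitrarily small fines.
If any mechanism solves the problem in $T$ rounds, then $\M_{T-1}$ solves it in $T+3$ rounds
and withstands every coalition that the other mechanism withstands.

All three conclusions come from Proposition~\ref{main}, which applies to every rule for assigning private goods free of charge.

Necessity is easy, because $T$ rounds of elimination cannot separate types whose knowledge agrees up to depth $T-1$.
For sufficiency, the planner must learn exactly what each agent considers possible, while paying and collecting nothing in equilibrium.
She can fine an agent for denying a possibility that then occurs.
But an agent who declares everything possible is never contradicted.
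I overcome this by building a clock out of dominated strategies, so that one reading of the clock disappears in each round.
While early readings remain, it is risky to affirm a possibility, and the agent stops affirming those that she can rule out.
After they are gone, only denial is risky, and she stops denying those that she cannot rule out.
Her report is then exact. The procedure advances by one level of knowledge per round.

\bigskip

\citet{glazer-m89} and \citet{moore92} treat the problem under complete information.
\citet{perry-r99}, \citet{olszewski03}, \citet{bag-s05}, \citet{qin-y09}, and \citet{mihara11}
give solutions in iteratively undominated strategies when each agent knows her own entitlement.
Mihara observes that Olszewski's subsidies invite bribery.
He shows that his own mechanism, which needs a known gap between the $k$th and $(k+1)$st valuations,
withstands bribery within pairs.
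The present paper starts from that observation and from his attention to who knows what.
\citet{makihara26} characterizes the observation networks on which a good can be robustly allocated to the highest valuation agent.
His agents enjoy positive externalities and his planner cannot use money, so his results and mine do not contain each other.

My condition combines two familiar ideas, the nonexclusive information of \citet{postlewaite-s86}
and the measurability of \citet{abreu-m92}, in a setting without probabilities.
\citet{abreu-m94} obtain implementation in iteratively undominated strategies with small fines under complete information.
\citet{chen-ks16,chen-ks23} extend that approach to agents with probabilistic beliefs,
using mechanisms designed for a given type space.
The closest work with set-theoretic beliefs is that of \citet{chen-mp15}.
Their auction, which pays small rewards, turns more rounds of reasoning into higher revenue guarantees.
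It does not aim to recover the agents' knowledge exactly or to characterize the implementable rules.
Two ingredients of my mechanism are borrowed.
Valuations are elicited by posted prices, as in \citet{becker-dm64}.
One report is made truthful by dominance and then used to check other agents' reports, with exclusion as the threat,
in the spirit of \citet{sjostrom94} and \citet{jackson-ps94}.

The mechanisms $\M_d$ serve to locate the boundary of what is possible, and they are far less simple than an auction.
In Section~\ref{discussion}, after dealing with bribes, I show that three of their less attractive features cannot be removed in general:
the many rounds, the use of weak dominance after the first round, and the dependence on~$d$ (Proposition~\ref{limits}).

\section{Framework}\label{framework}

There is a set $N=\{1,\ldots,n\}$ of $n\ge2$ agents and a set $B$ of \emph{bundles}, which contains the empty bundle~$0$.
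The set $X\subseteq B^n$ of feasible assignments has two properties.
An assignment with at most one nonempty bundle is feasible,
and a feasible assignment stays feasible when any of its bundles are replaced by~$0$.
Let $V$ be a set of \emph{valuations}, each a function from $B$ to $[0,\infty)$ that vanishes at~$0$.
An agent with valuation $v_i$ who receives the bundle $x_i$ and the amount $y_i\in\R$ of money has the payoff $v_i(x_i)+y_i$.
A \emph{choice function} is a map $f\colon Q\to X$, where $Q\subseteq V^n$.
At the profile $v\in Q$, the planner wants the assignment $f(v)$ and no payments.

\emph{King Solomon's problem} $\mathcal{P}_n^k$, for $0<k<n$, is the following case.
Let $B=\{0,1\}$ and $X=\{x:\sum_i x_i\le k\}$.
Identify a valuation with its value at~$1$, and let $V=(0,\infty)$.
The set $Q$ consists of all profiles whose $k$th highest component strictly exceeds the $(k+1)$st.
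Let $H_v$ be the set of the $k$ agents with the highest valuations at~$v$, and let $f_i(v)=1$ if and only if $i\in H_v$.

An \emph{information structure} consists of a set $\Theta_i$ of types for each agent,
a valuation in $V$ for each type, and a nonempty set $\Omega\subseteq\prod_i\Theta_i$ of \emph{states}.
Every type occurs in some state, and the valuation profile $v(\theta)$ of every state $\theta$ lies in~$Q$.
I denote the structure by~$\Omega$.
It is common knowledge among the agents. Agent~$i$ observes $\theta_i$ and considers possible the profiles in
\[
\Theta_{-i}[\theta_i]=\{\theta_{-i}:(\theta_i,\theta_{-i})\in\Omega\}.
\]
For example, in \citet{mihara11} a type consists of a valuation and an indicator of whether the agent belongs to~$H_v$.

Next I describe what a type knows, by a standard construction \citep[see][]{fagin-hv91}.
Let $K_i^0=V$. For $\ell\ge1$, let $K_i^\ell$ be the set of pairs consisting of a valuation and a subset of
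$K_{-i}^{\ell-1}=\prod_{j\ne i}K_j^{\ell-1}$.
For a type $\theta_i$ with valuation $v_i$, define its \emph{description at depth~$\ell$} by $\kappa_i^0(\theta_i)=v_i$ and
\[
\kappa_i^\ell(\theta_i)=(v_i,P_i^\ell(\theta_i)),\quad\text{where}\quad
P_i^\ell(\theta_i)=\{\kappa_{-i}^{\ell-1}(\theta_{-i}):\theta_{-i}\in\Theta_{-i}[\theta_i]\}.
\]
Descriptions of profiles are taken agent by agent.
Thus $P_i^1(\theta_i)$ is the set of profiles of the others' valuations that $\theta_i$ considers possible.
By induction, a description at depth $\ell$ determines those at smaller depths, by a rule that does not depend on~$\Omega$.
A group $G\subseteq N$ \emph{jointly knows} a function of the state \emph{at depth $d$}
if the function takes the same value at any two states at which all members of $G$ have the same descriptions at depth~$d$.

A \emph{coalition} is a nonempty subset of~$N$.
A coalition $C\ne N$ is \emph{checked at depth~$d$} if the following holds.
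Whenever two states $\theta$ and $\theta'$ satisfy $\kappa_j^d(\theta_j)=\kappa_j^d(\theta'_j)$ for all $j\notin C$,
their valuation profiles $v=v(\theta)$ and $v'=v(\theta')$ satisfy
\begin{equation}\label{checked}
\sum_{i\in C}v_i(f_{\pi(i)}(v'))\le\sum_{i\in C}v_i(f_i(v))
\end{equation}
for every permutation $\pi$ of~$C$.
In words, $C$ gains nothing from the assignment at a state that is compatible with the outsiders' descriptions,
even if its members pass their bundles around.
An agent $i$ is checked if $\{i\}$ is.
A coalition checked at one depth is checked at all greater depths.

\section{The Solution}\label{solution}

Fix an integer $d\ge0$ and any $\epsilon>0$, and put $R=d+4$.
Fix also a set $\Pi\subseteq B\times(0,\infty)$ of \emph{offers} such that, for any two distinct valuations,
some $(\beta,p)\in\Pi$ has its price $p$ strictly between their values at~$\beta$.
(The whole of $B\times(0,\infty)$ will do.)

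In the mechanism $\M_d$, the agents move simultaneously. Agent~$i$ submits
\begin{itemize}
\item a \emph{date} $a_i\in\{1,\ldots,R+1\}$;
\item a \emph{declared valuation} $w_i\in V$ and a \emph{bid} $b_i\in V$;
\item for each $\ell=1,\ldots,d+1$, two subsets $L_i^\ell$ and $U_i^\ell$ of $K_{-i}^{\ell-1}$,
meant as lower and upper estimates of $P_i^\ell(\theta_i)$;
\item one \emph{test} from the list below, to be applied to agent $i+1$ (modulo~$n$).
\end{itemize}
Her \emph{testimony} at level $\ell$ is $\rho_i^0=w_i$ for $\ell=0$ and $\rho_i^\ell=(w_i,L_i^\ell)$ for $\ell\ge1$.
It is \emph{firm} if $\ell=0$ or $L_i^\ell=U_i^\ell$.
Write $\mu_i=\max_{j\ne i}a_j$ for the latest date named by the others, and write $b=(b_1,\ldots,b_n)$.

A \emph{witness for $i$} is a profile $\tau\in\prod_{j\in N}K_j^d$ whose valuation components form the profile $b$ and which satisfies
\[
\tau_j=\rho_j^d\quad\text{and}\quad\tau_{-j}\in L_j^{d+1}\qquad\text{for all } j\ne i.
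\]
Agent~$i$ is \emph{awarded} $f_i(b)$, free of charge, if all $n$ dates equal $R+1$, $b\in Q$, and there is a witness for~$i$.
Her own testimony has no effect on her award.

In addition, agent $i$ undergoes the one test chosen by agent $i-1$. Every fine equals~$\epsilon$. The possible tests are as follows.
\begin{enumerate}
\item \emph{The null test.} Nothing happens.
\item \emph{The date test.} She is fined unless $a_i=\min\{\mu_i+1,R+1\}$.
\item \emph{A valuation test}, one for each $(\beta,p)\in\Pi$.
If $a_i>\mu_i$ and $w_i(\beta)>p$, she buys $\beta$ at the price~$p$.
\item \emph{A bid test}, one for each $(\beta,p)\in\Pi$.
If $a_i=R+1$, $\mu_i=R$, and $b_i(\beta)>p$, she buys $\beta$ at the price~$p$.
\item \emph{A holding test}, one for each $\bar v\in V$.
If $\mu_i<R$ and $b_i\ne\bar v$, she is fined.
(These tests keep all bids alive until the last round.)
\item \emph{A knowledge test}, one for each $\ell\in\{1,\ldots,d+1\}$, each $\tau_{-i}\in K_{-i}^{\ell-1}$,
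and each choice of the lower or the upper estimate.
Her \emph{answer} is ``yes'' if $\tau_{-i}$ belongs to the chosen set ($L_i^\ell$ or $U_i^\ell$) and ``no'' otherwise.
The \emph{deadline} of the test is $\sigma=\ell+2$ for the lower estimate and $\sigma=\ell+1$ for the upper.
If $\mu_i<\sigma$, she is fined exactly when her answer is ``yes.''
If $\mu_i\ge\sigma$, she is fined exactly when her answer is ``no''
and the others' testimonies at level $\ell-1$ are all firm and form the profile~$\tau_{-i}$.
\end{enumerate}
An agent who neither buys nor is awarded a bundle receives the empty bundle.

The outcome is feasible.
A buyer's date is strictly later than all the others, so there is at most one buyer, and if there is one, no awards are made.
If there is none, each agent $i$ receives $f_i(b)$ or~$0$.
The mechanism never pays money to anyone, and its definition does not involve~$\Omega$.
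If $V$ is finite, then $\Pi$ can be taken finite, and the mechanism is finite.

\bigskip

I now define the solution concept for an arbitrary mechanism,
given by nonempty strategy sets $S_i$ and an outcome function $g\colon\prod_iS_i\to X\times\R^n$.
Such a mechanism may depend on $\Omega$ and may pay subsidies.
Let $S_i^0[\theta_i]=S_i$. Given the sets $S_j^t[\theta_j]$ for all agents and types, let
\[
O_i^t[\theta_i]=\bigcup_{\theta_{-i}\in\Theta_{-i}[\theta_i]}\ \prod_{j\ne i}S_j^t[\theta_j].
\]
In \emph{round $t+1$}, type $\theta_i$ eliminates every strategy in $S_i^t[\theta_i]$ that is \emph{weakly dominated}:
another strategy in $S_i^t[\theta_i]$ is at least as good against every profile in $O_i^t[\theta_i]$ and better against some.
The remaining strategies form $S_i^{t+1}[\theta_i]$. Write $S^t[\theta]=\prod_iS_i^t[\theta_i]$.

The mechanism \emph{implements $f$ on $\Omega$ in $T\ge1$ rounds} if, for every state $\theta$,
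the set $S^T[\theta]$ is nonempty and each of its profiles yields $f(v(\theta))$ and no payments.
Nothing more is eliminated after that.
The mechanism is then \emph{stable against a coalition $C$} if, for every state $\theta$ with valuation profile $v$,
every $s\in S^T[\theta]$, every $s'_C\in\prod_{i\in C}S_i$, and every permutation $\pi$ of $C$,
the outcome $(x',y')=g(s'_C,s_{-C})$ satisfies
\[
\sum_{i\in C}\bigl(v_i(x'_{\pi(i)})+y'_i\bigr)\le\sum_{i\in C}v_i(f_i(v)).
\]
This strengthens the notion that \citet{mihara11} uses for pairs, since members may pass on bundles as well as money.
The mechanism \emph{solves} the problem on $\Omega$ if it implements $f$ in finitely many rounds
and is stable against every single agent.

The last requirement is mild.
Following \citet{jackson92}, call a mechanism \emph{bounded} on $\Omega$
if each strategy eliminated in a round is weakly dominated in that round by a strategy that survives it.
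Finite mechanisms are bounded.
A bounded mechanism that implements $f$ is stable against every single agent.
Indeed, any deviation from $s\in S^T[\theta]$ can be replaced, round after round,
by a surviving strategy that does at least as well against $s_{-i}$, and the final replacement yields the same outcome as~$s$.

\begin{prop}\label{main}
Let $f$ be a choice function and $\Omega$ an information structure, as in Section~\ref{framework}.
\begin{enumerate}
\item[\textup{(i)}] If a mechanism implements $f$ on $\Omega$ in $T$ rounds and is stable against a coalition $C\ne N$,
then $C$ is checked at depth $T-1$.
\item[\textup{(ii)}] If every agent is checked at depth~$d$, then $\M_d$ is bounded on $\Omega$,
implements $f$ on $\Omega$ in $d+4$ rounds, and is stable against every coalition $C\ne N$ that is checked at depth~$d$.
\end{enumerate}
In particular, the problem is solvable on $\Omega$ if and only if every agent is checked at some finite depth.
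If some mechanism solves it in $T$ rounds, then $\M_{T-1}$ solves it in $T+3$ rounds
and is stable against every coalition $C\ne N$ against which that mechanism is stable.
\end{prop}

The proof uses two observations.

\begin{lemma}\label{local}
Fix a mechanism and $t\ge1$. Two types of agent $i$, possibly from different information structures,
that have the same description at depth $t-1$ have the same strategies remaining after round~$t$.
\end{lemma}

\begin{proof}
Round 1 depends only on the valuation, since $O_i^0[\theta_i]=\prod_{j\ne i}S_j$.
Suppose the claim holds for~$t$.
The description $\kappa_i^t(\theta_i)$ determines $\kappa_i^{t-1}(\theta_i)$ and hence $S_i^t[\theta_i]$.
It also determines $P_i^t(\theta_i)$ and hence $O_i^t[\theta_i]$.
These two sets and the valuation determine $S_i^{t+1}[\theta_i]$.
\end{proof}

\begin{lemma}\label{witness}
In $\M_d$, let $\tau$ be a witness for~$i$.
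Suppose that some $j\ne i$ has a type $\theta_j$ with $\rho_j^d=\kappa_j^d(\theta_j)$ and $L_j^{d+1}=P_j^{d+1}(\theta_j)$.
Then there is a state $\theta'$ with $v(\theta')=b$ and $\kappa_h^d(\theta'_h)=\rho_h^d$ for all $h\ne i$.
\end{lemma}

\begin{proof}
Since $\tau_{-j}\in P_j^{d+1}(\theta_j)$, some state $\theta'$ has $\theta'_j=\theta_j$ and $\kappa_{-j}^d(\theta'_{-j})=\tau_{-j}$.
Also $\tau_j=\rho_j^d=\kappa_j^d(\theta'_j)$. Thus $\kappa^d(\theta')=\tau$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
(i) Let $\theta$ and $\theta'$ be states at which the agents outside $C$ have the same descriptions at depth $T-1$.
Choose $s\in S^T[\theta]$ and $s'\in S^T[\theta']$.
By Lemma~\ref{local}, $(s'_C,s_{-C})$ belongs to $S^T[\theta']$, so it yields $f(v(\theta'))$ and no payments.
Stability at $\theta$ now gives~(\ref{checked}).

(ii) Call $(a_i,w_i,b_i)$ the \emph{head} of a strategy.
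A strategy consists of a head, a test for the next agent, and one answer for each knowledge test.
The \emph{true} answer of $\theta_i$ about $\tau_{-i}$ at level $\ell$ is ``yes'' if $\tau_{-i}\in P_i^\ell(\theta_i)$ and ``no'' otherwise.
I prove the following by induction on $t=0,\ldots,R$, for every agent $i$ and every type $\theta_i$, whose valuation is denoted by~$v_i$.
\begin{enumerate}
\item[(A)] $S_i^t[\theta_i]$ is the Cartesian product of a set $E^t$ of heads, the set of all tests,
and, for each knowledge test, a set of answers that contains the true one.
\item[(B)] $E^0$ is the set of all heads, $E^t=\{t+1,\ldots,R+1\}\times\{v_i\}\times V$ for $0<t<R$, and $E^R=\{(R+1,v_i,v_i)\}$.
\item[(C)] Every strategy in $S_i^t[\theta_i]$ satisfies $L_i^\ell\subseteq P_i^\ell(\theta_i)\subseteq U_i^\ell$ if $t\ge\ell+1$,
and $L_i^\ell=P_i^\ell(\theta_i)$ if $t\ge\ell+2$.
\end{enumerate}
These statements are trivial for $t=0$.
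Let $1\le t\le R$, assume them for $t-1$, and consider round $t$ for the type~$\theta_i$.
Put $O=O_i^{t-1}[\theta_i]$.
By (A) and (B), all dates in the profiles of $O$ lie in $\{t,\ldots,R+1\}$.
Moreover, a profile stays in $O$ if we change its tests arbitrarily or change its dates within that range.

\emph{Step 1. The components of a strategy are eliminated separately.}
Agent $i$'s payoff does not depend on the test that she chooses.
It can be written as $G-F$, where $F$ is her fine from a knowledge test (zero if another test is applied).
Given the others' strategies, $G$ depends only on her head, and $F$ depends only on her answer to the test applied.
Replacing a knowledge test by the null test leaves $G$ unchanged.

Say that one remaining head \emph{dominates} another if its $G$ is never lower on $O$ and sometimes higher.
Say that one remaining answer dominates the other if, under the corresponding test, its fine is never higher on $O$ and sometimes lower.
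Replacing one or more components of a strategy by components that dominate them
produces a remaining strategy that weakly dominates the original.
Conversely, let $s'_i$ weakly dominate~$s_i$.
Because the null test is available, $G$ is never lower for $s'_i$ than for~$s_i$.
If it is sometimes higher, the head of $s_i$ is dominated.
If not, $F$ is never higher for $s'_i$ and is sometimes lower, so some answer of $s_i$ is dominated.
Hence a strategy survives the round if and only if its head and all its answers are undominated.

\emph{Step 2. If $t<R$, the undominated heads are those in $E^t$.}
Consider a remaining head $(t,w_i,b_i)$.
Since $t\le\mu_i$ and $t<R+1$, it never buys, never obtains an award, and always fails the date test.
The head $(t+1,v_i,b_i)$ incurs the same fines in holding tests.
As $t+1\le R$, it buys only in valuation tests, and then at a profit.
It passes the date test when $\mu_i=t$. So it dominates $(t,w_i,b_i)$.

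Next consider a head $(a_i,w_i,b_i)$ with $a_i>t$ and $w_i\ne v_i$, which remains only if $t=1$.
It differs from $(a_i,v_i,b_i)$ only in valuation tests, where the latter makes exactly the profitable purchases among those offered.
The latter is strictly better when $\mu_i=t$ and the offer separates $w_i$ from~$v_i$.
Thus every remaining head outside $E^t$ is dominated by a head in~$E^t$.

Since dominance is transitive and irreflexive, it now suffices to show that
a head $(a_i,v_i,b_i)\in E^t$ is not dominated by another head $(a'_i,v_i,b'_i)\in E^t$.
If $a'_i\ne a_i$, take the date test and $\mu_i=a_i-1$.
If $b'_i\ne b_i$, take the holding test for $\bar v=b_i$ and $\mu_i=t$.
In either case no award is made, the first head yields~$0$, and the second yields~$-\epsilon$.

\emph{Step 3. If $t=R$, the head $(R+1,v_i,v_i)$ dominates every other remaining head.}
Now $\mu_i\ge R$, so holding tests impose no fines.
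A head with date $R$ obtains no bundle and always fails the date test.
The head $(R+1,v_i,v_i)$ always passes that test and has $G\ge0$, so it dominates every such head.

Consider a head $(R+1,v_i,b_i)$ with $b_i\ne v_i$.
Apart from awards, it differs from $(R+1,v_i,v_i)$ only in bid tests.
There it is never better, and it is worse when $\mu_i=R$ and the offer separates $b_i$ from~$v_i$.
It remains to compare the awards.

Fix a profile in $O$, and let $\theta=(\theta_i,\theta_{-i})$ be a state at which it remains.
If the bid $b_i$ obtains no award against this profile, the bid $v_i$ does at least as well, since valuations are nonnegative.
So suppose that $b_i$ obtains the award $f_i(b)$. Then all dates equal $R+1$ and there is a witness for~$i$.
Since $R-1=(d+1)+2$, statements (B) and (C) give $\rho_j^\ell=\kappa_j^\ell(\theta_j)$ for all $j\ne i$ and all $\ell\le d+1$.
The existence of a witness forces $b_j=w_j$ for all $j\ne i$, so the others bid their true valuations.
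If $i$ bids $v_i$ instead, the profile of bids becomes $v(\theta)$ and $\kappa^d(\theta)$ is a witness for her.
She is then awarded $f_i(v(\theta))$.
By Lemma~\ref{witness}, on the other hand, $b=v(\theta')$ for a state $\theta'$
at which the others have the same descriptions at depth $d$ as at~$\theta$.
Since $i$ is checked at depth~$d$, we have $v_i(f_i(b))\le v_i(f_i(v(\theta)))$, as required.

\emph{Step 4. True answers survive, and false answers disappear as stated in \textup{(C)}.}
Fix a level $\ell$ and write $P=P_i^\ell(\theta_i)$.
Let $Z$ be the set of those $\tau_{-i}\in K_{-i}^{\ell-1}$ such that, in some profile in $O$,
the others' testimonies at level $\ell-1$ are all firm and form~$\tau_{-i}$.
Every type still has a strategy with its true declared valuation and all its true answers, so $P\subseteq Z$.
If $t\ge\ell+1$, then (B) and (C) for $t-1$ show that every remaining firm testimony at level $\ell-1$
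is the true description of the type that gives it. Hence
\begin{equation}\label{ZP}
Z=P\qquad\text{if } t\ge\ell+1.
\end{equation}

Take a knowledge test at level $\ell$ about $\tau_{-i}$, with deadline $\sigma$, for which both answers remain.
``No'' is sometimes strictly better if and only if $\mu_i<\sigma$ is possible, that is, if and only if $t<\sigma$.
``Yes'' is sometimes strictly better if and only if $\tau_{-i}\in Z$, because $\mu_i=R+1\ge\sigma$ is always possible.
Therefore
\begin{align*}
\text{``yes'' is eliminated}&\iff t<\sigma\text{ and }\tau_{-i}\notin Z,\\
\text{``no'' is eliminated}&\iff t\ge\sigma\text{ and }\tau_{-i}\in Z.
\end{align*}
A true ``yes'' survives because $P\subseteq Z$.
A true ``no'' survives because $t\ge\sigma$ implies $t\ge\ell+1$ and hence $Z=P$.
Now apply~(\ref{ZP}) to the false answers.
In round $\ell+1$, the lower estimate (deadline $\ell+2$) loses every remaining false ``yes,''
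and the upper estimate (deadline $\ell+1$) loses every false ``no.''
In round $\ell+2$, the lower estimate loses every false ``no.''
This proves~(C) and completes the induction.

Steps 2 to 4 show that each eliminated component is dominated by a component that survives the round.
Replacing all the dominated components of a strategy at once, we see that $\M_d$ is bounded.

\emph{Step 5. Every surviving profile yields the desired outcome.}
Let $s\in S^R[\theta]$. All dates equal $R+1$, so there is no sale and no fine from a date test or a holding test.
All testimonies are true.
The others' testimonies at level $\ell-1$ therefore form an element of $P_i^\ell(\theta_i)=L_i^\ell\subseteq U_i^\ell$,
and no knowledge test results in a fine.
The bids form $v(\theta)$, and $\kappa^d(\theta)$ is a witness for every agent.
So the outcome is $f(v(\theta))$ with no payments.

\emph{Step 6. A checked coalition cannot gain.}
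Let $C\ne N$ be checked at depth $d$, and let it deviate from $s\in S^R[\theta]$.
Some outsider names the date $R+1$, so no member buys anything. No member receives money.
If no member obtains an award, the coalition's total payoff is at most~$0$, and it has not gained.
Otherwise there is a witness for some member.
Apply Lemma~\ref{witness} with an outsider as~$j$.
It shows that the new bids form $v(\theta')$ for a state $\theta'$
at which all outsiders have the same descriptions at depth $d$ as at~$\theta$.
Each member $h$ receives $f_h(v(\theta'))$ or~$0$.
Since valuations are nonnegative, (\ref{checked}) shows that no redistribution raises the coalition's total payoff.
\end{proof}

For King Solomon's problem, the incentive condition becomes a condition on knowledge alone.
Write $H$ for the set $H_{v(\theta)}$ of entitled agents, regarded as a function of the state.

\begin{prop}\label{solomon}
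The problem $\mathcal{P}_n^k$ is solvable on $\Omega$ if and only if there is a $d$ such that, for every~$i$,
the agents other than $i$ jointly know at depth $d$ whether $i\in H$.
In that case $\M_d$ solves it in $d+4$ rounds.
If $d$ is the least such depth, no mechanism solves it in fewer than $d+1$ rounds.
\end{prop}

\begin{proof}
Since valuations are positive, inequality (\ref{checked}) for $C=\{i\}$ says $f_i(v')\le f_i(v)$.
The two states can be interchanged, so $i$ is checked at depth $d$ if and only if the others jointly know $f_i$ at that depth.
Apply Proposition~\ref{main}.
\end{proof}

\begin{remark}\label{nobody}
The problem can be solvable although no agent ever knows whether she is entitled.
Let $n=3$ and $k=1$, let each agent observe only her own valuation,
and let the states be all the permutations of $(r,2r,6r)$ for $r>0$.
Every type considers it possible that she is entitled and possible that she is not.
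But she is entitled exactly when one of the other two valuations is twice the other. So $\M_0$ solves the problem.
\end{remark}

\section{Discussion}\label{discussion}

I first consider bribes. The next result says how much the agents must know for coalitions of a given size to be deterred.

\begin{prop}\label{bribes}
Consider the problem $\mathcal{P}_n^k$ on an information structure~$\Omega$.
\begin{enumerate}
\item[\textup{(i)}] Let $1\le c<n$. Some solution is stable against all coalitions of at most $c$ agents
if and only if there is a $d$ such that every group $G$ of $n-c$ agents jointly knows $H\cap G$ at depth~$d$.
In that case $\M_d$ is such a solution.
\item[\textup{(ii)}] Some solution is stable against all coalitions
if and only if each agent's type determines whether she belongs to~$H$.
In that case $\M_1$ is such a solution.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{A coalition $C\ne N$ is checked at depth $d$ if and only if $G=N\setminus C$ jointly knows $|H\cap C|$ at that depth.}
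Suppose that $C$ is due the same number $m$ of objects at $\theta$ and at~$\theta'$.
At $\theta$ these go to the $m$ members with the highest valuations, so (\ref{checked}) holds.
Suppose instead that the numbers differ, and name the states so that $C$ is due more objects at~$\theta'$.
With those objects it can serve all its members who are entitled at $\theta$ and at least one more.
This violates~(\ref{checked}).\footnote{If $|C|\le2$ or $k=1$, no object has to be passed on,
because the members entitled at $\theta$ are then also entitled at~$\theta'$.
So for $c\le2$, and for $k=1$, part~(i) also holds when only money can be transferred.
In particular, for $n\ge3$ the case $c=2$ characterizes when a solution can have the pairwise stability of \citet{mihara11}.}

The set $H\cap G$ consists of the $k-|H\cap C|$ members of $G$ with the highest valuations, and descriptions include valuations.
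So $G$ jointly knows $|H\cap C|$ if and only if it jointly knows $H\cap G$.
If every group of $n-c$ agents has the latter property, then so does every larger group, which is a union of such groups.
Part (i) now follows from Proposition~\ref{main}.

For (ii), necessity is the case $c=n-1$ of~(i).
Conversely, suppose that each agent's type determines whether she is entitled.
Her entitlement can then be read off from her valuation and any element of $P_i^1(\theta_i)$.
So the condition in (i) holds with $c=n-1$ and $d=1$.
Finally, $\M_1$ is stable against $N$, as is every $\M_d$ that implements~$f$.
The reason is that it pays no subsidies and $f$ maximizes the sum of the valuations served.
\end{proof}

Thus the informational assumption of the earlier papers cannot be weakened if all coalitions are to be deterred.
In Remark~\ref{nobody}, for instance, every solution is vulnerable to some pair.
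Where the assumption holds, $\M_1$ needs neither subsidies nor a known gap between valuations,
but it takes five rounds, while the auction of \citet{mihara11} takes three.

For another illustration, let every profile in $Q$ be possible,
and let each agent observe her own valuation and those of a fixed set of other agents.
Then, for $1\le c<n$, \emph{some solution is stable against all coalitions of at most $c$ agents
if and only if every agent is observed by at least $c$ others}.
If this condition holds, each member of such a coalition is observed by an outsider,
so the outsiders jointly know the whole valuation profile at depth~$1$.
If it fails for~$i$, let $C$ consist of $i$ and her observers.
Give the agents other than $i$ distinct valuations, with an outsider in the $k$th place among them.
Moving $v_i$ from the bottom to the top then changes $|H\cap C|$ and no outsider's type.

\bigskip

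I next show that the complications of Section~\ref{solution} are already needed for three agents, one object, and two valuation profiles.

\begin{prop}\label{limits}
Consider $\mathcal{P}_3^1$ on finite information structures whose valuation profiles lie in $\{(3,2,1),(1,2,1)\}$.
\begin{enumerate}
\item[\textup{(i)}] For every $m\ge2$, there is such a structure on which the problem is solvable, but not in $m$ rounds or fewer.
\item[\textup{(ii)}] There is such a structure on which the problem is solvable,
but ceases to be so if only strictly dominated strategies are eliminated after the first round.
\item[\textup{(iii)}] No single mechanism solves the problem on all such structures on which it is solvable.
\end{enumerate}
\end{prop}

\begin{proof}
Take a finite connected bipartite graph whose edges are marked \emph{high} or \emph{low}.
The vertices on one side are the types of agent~2, with valuation~$2$.
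Those on the other side are the types of agent~3, with valuation~$1$.
The edges are the types of agent~1, with valuation $3$ if high and $1$ if low.
A state is an edge together with its two ends.
Agent~1 is entitled on high edges, and agent~2 on low edges.
Since agent 1's valuation determines~$H$, Proposition~\ref{solomon} shows that the problem is solvable
if and only if, at some depth, the descriptions of the two ends of an edge determine its mark.

The description of an edge at depth $\ell\ge1$ amounts to its mark and the descriptions of its ends at depth $\ell-1$.
It follows by induction that the description of a vertex at depth $\ell\ge1$ carries the same information
as the name of its agent together with the set of pairs
\[
(\text{mark of }e,\ \text{description of the other end of $e$ at depth }\ell-1),
\]
where $e$ ranges over the edges at that vertex.
In particular, it depends only on the marked paths of length at most $\ell$ from the vertex.
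Call a vertex an \emph{anchor} if it is the only vertex all of whose edges are low.
If there is an anchor, induction on $h$ shows that the description of a vertex at depth $h+1$
tells whether it lies within distance $h$ of the anchor.
So sufficiently deep descriptions determine the distance to the anchor.

(i) Take a path $z_0z_1\cdots z_{2m}$, where the even-numbered vertices belong to agent~2.
Let $z_{h-1}z_h$ be low for odd $h$ and high for even~$h$.
Then $z_0$ is an anchor and the distances identify all vertices, so the problem is solvable.
The shift $z_h\mapsto z_{h+2}$ shows that $z_{m-1}$ and $z_{m+1}$ have the same description at depth $m-1$.
But the edges $z_{m-1}z_m$ and $z_mz_{m+1}$ have different marks.
So agent~1 is not checked at depth $m-1$, and Proposition~\ref{main}(i) applies.

(ii) Take the same path, and suppose that a mechanism solves the problem under the modified procedure.
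Let $s$ survive at the high edge $z_1z_2$.
By stability, each $s_i$ is a best response to $s_{-i}$ at the valuations $(3,2,1)$.
The profile $s$ survives the first round at the high edge $z_3z_4$ as well, since that round depends only on valuations.
It then survives every later round there, because a best response to a possibly remaining profile is not strictly dominated.
Thus $s_2$ survives for the type $z_2$, and $s_3$ for the type~$z_3$.
At the low edge $z_2z_3$, agent~1 can deviate to $s_1$ against these strategies and obtain the object free of charge.
This contradicts stability.

(iii) Let $\Omega_0$ consist of a single high edge. The problem is solvable on~$\Omega_0$.
Given a mechanism that solves it there in $T$ rounds, I construct a solvable structure on which that mechanism fails.

Take a cycle $z_0z_1z_2z_3$, where $z_0$ and $z_2$ belong to agent~2.
Let $z_0z_1$ and $z_2z_3$ be high, and let the other two edges be low.
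Attach to each of $z_0$ and $z_2$ a tail of $2T+2$ high edges.
Extend the tail at $z_0$ by one low edge. The new end is an anchor.
The only two vertices at the same distance from it are $z_1$ and~$z_3$,
and they are distinguished by the marks of their edges to~$z_0$.
So the problem is solvable.

Let $\zeta$ and $\zeta'$ be the vertices on the two tails at distance $T+1$ from $z_0$ and $z_2$, respectively.
They belong to the same agent.
Every path of length at most $T$ from $\zeta$, from $\zeta'$, or from one of their neighbors consists of high edges.
So in every state that contains $\zeta$ or $\zeta'$, all three types have the same descriptions at depth $T-1$ as in~$\Omega_0$.
By Lemma~\ref{local}, their remaining strategies are those of $\Omega_0$ up to round~$T$.
After round $T$, all the profiles remaining at these states yield the same outcome,
so $\zeta$ and $\zeta'$ never eliminate anything again.
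Hence $\zeta$ and $\zeta'$ have the same remaining strategies after every round.

Now consider the subgraph formed by the cycle and the two tails up to $\zeta$ and~$\zeta'$.
It has a symmetry, preserving agents and marks, that exchanges $z_0$ with $z_2$, $z_1$ with $z_3$, and $\zeta$ with~$\zeta'$.
Every type in the subgraph other than $\zeta$ and $\zeta'$ considers possible only states within it.
By induction on the rounds, symmetric types always have the same remaining strategies.
This applies in particular to $z_0$ and~$z_2$.
If the mechanism implemented $f$ on this structure,
the others could therefore play at the low edge $z_1z_2$ as they do at the high edge $z_0z_1$.
Agent~1 could then deviate and obtain the object free of charge, so the mechanism does not solve the problem.
\end{proof}

The cycle in the last proof, taken without its tails, also shows why Proposition~\ref{solomon} is stated in terms of descriptions.
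The types of agents 2 and~3 together identify the state.
By symmetry, however, $z_0$ and $z_2$ have the same description at every depth, and so the problem is unsolvable.
The planner can use the others' information only insofar as it shows up in their knowledge about valuations.

\end{document}
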